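# The Hidden Norm Determines the Sample Complexity of Polynomial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

The product of the $\ell_\infty$-operator norms of the weights of a Polynomial Net controls both its Lipschitz constant and its Rademacher complexity. In the nested (NCP) model, the Lipschitz bound remains valid when the hidden layers are measured in any $\ell_q$-norm. We ask what becomes of the complexity bound, and determine it up to constant factors for every degree $k\ge2$ and every $q$. For $q\ge2$, input dimension $d$ and unrestricted width, the sample complexity is of order $d^\kappa/\varepsilon^2$, where
$$\kappa=\max_{a\in\{0,\dots,k\}}\min\{a,\,2(k-a)/q\}.$$
An extra factor $\log d$ appears exactly when $q=\infty$, or when $q=2$ and $k$ is odd. The case $q=2$ is tied to quantum query algorithms. We determine their Rademacher complexity up to an absolute constant, and deduce that almost all Boolean functions of $d$ bits need more than $d/2-2\sqrt d$ quantum queries.

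## 1 Introduction

Polynomial Nets replace activation functions with Hadamard products (Chrysos et al., 2020). Zhu et al. (2022) analysed two such models, the Coupled CP-decomposition (CCP) and its nested version (NCP), on inputs in $[-1,1]^d$. Suppose that every weight matrix of a degree-$k$ model has $\ell_\infty$-operator norm at most one. They showed that the $\ell_\infty$-Lipschitz constant is then at most $k$, and that the Rademacher complexity is $O(\sqrt{k\log(d)/n})$ at any width. A single constraint thus certifies both robustness and generalization.

The $\ell_\infty$-norm is natural for the matrices that read the input. The NCP model also has hidden-to-hidden matrices, and nothing singles out this norm for them. The input acts on the hidden state through a diagonal matrix, and a diagonal matrix has the same operator norm on every $\ell_q$. Each $q$ therefore gives a certificate against the same $\ell_\infty$ adversary.

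*Which of these robustness certificates also certify generalization, and with how many samples?*

The choice matters because the spectral certificate ($q=2$) is the tightest of the family once hidden units are rescaled. A user interested only in robustness would prefer it. We compute the statistical cost of this choice and of all intermediate ones. Our contributions are as follows.

**Rademacher complexity bounds.** We give matching upper and lower bounds for every $q$ and $k\ge2$ (Theorem 2). The lower bounds apply to all learning algorithms. For $1<q<\infty$ the dependence on $d$ is polynomial, and as a function of $1/q$ its exponent alternates between linear pieces and integer plateaus.

**Bounds without logarithms.** Matrix concentration and direct chaining lose logarithmic factors on this problem. We remove them with an inequality for Gaussian product processes (Lemma 9) and a bound for bounded sums of squares (Lemma 10).

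**Quantum query algorithms.** We determine the Rademacher complexity of $t$-query quantum algorithms, uniformly in $t$ (Theorem 3). This sharpens the $d/2-o(d)$ query lower bound of Ambainis et al. (2013) for random Boolean functions to $d/2-2\sqrt d$.

## 2 Lipschitz constant and Rademacher complexity bounds for the NCP model

**Notation.** We write $\circ$ for the Hadamard product, $\|S\|_q$ for the $\ell_q\to\ell_q$ operator norm, and $q'$ for the conjugate exponent of $q$. The $r$-th coordinate of $x$ is $x^r$. The positive constants $c_q,C_q$ depend only on $q$ and may change between occurrences.

**Assumption on the data.** Inputs satisfy $\|z\|_\infty\le1$ and labels lie in $\{\pm1\}$. Their distribution is otherwise arbitrary.

**Definition 1 (Rademacher complexity).** For a sample $Z=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_j$, let
$$\mathcal R_Z(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(z_j),\qquad \mathcal R_n(\mathcal F)=\sup_Z\mathcal R_Z(\mathcal F).$$

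**Definition 2 (Minimax excess risk).** With $\mathrm{err}_P(h)=\mathbb E_{(z,y)\sim P}|h(z)-y|$, let
$$\mathcal E_n(\mathcal F)=\inf_{\hat h}\sup_P\Big(\mathbb E\,\mathrm{err}_P(\hat h)-\inf_{f\in\mathcal F}\mathrm{err}_P(f)\Big).$$
The infimum is over all rules that map $n$ independent examples to a $[-1,1]$-valued function $\hat h$.

### 2.1 A family of certificates

The single-output NCP model of degree $k$ is
$$x_1=(A_1z)\circ s,\qquad x_i=(A_iz)\circ(S_ix_{i-1}),\qquad f(z)=\langle c,x_k\rangle.\tag{NCP}$$
Layers may have different widths, since they can be padded with zeros. For $1\le q\le\infty$, define
$$K_q=\|c\|_{q'}\,\|s\|_q\prod_{i=2}^k\|S_i\|_q\prod_{i=1}^k\|A_i\|_\infty .$$
Let $\mathcal F_q^k$ be the class of functions computed by an NCP model of any width with $K_q\le1$. The quantity regularized by Zhu et al. is $K_\infty$.

**Theorem 1.** *Let $1\le q\le\infty$.*

*(a) On $[-1,1]^d$, we have $|f|\le K_q$ and $\mathrm{Lip}_\infty(f)\le kK_q$.*

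*(b) We have $\mathcal F_q^k=\mathcal F_{q'}^k\subseteq\mathcal F_2^k$. The inclusion is realized by rescaling or deleting hidden units.*

The proof is in Appendix D.1 and uses a classical change of density. By (b), it suffices to study $q\ge2$.

The CCP model is the case $S_i=I$. There the choice of $q$ does not affect the class, because $f$ depends on $c$ and $s$ only through $c\circ s$, which ranges over the $\ell_1$-ball. Our question is therefore specific to the nested model.

### 2.2 The complexity of each certificate

**Theorem 2.** *Let $k\ge2$, $2\le q\le\infty$, $d\ge2k$ and $n\ge1$. Define*
$$\kappa=\max_{a\in\{0,\dots,k\}}\min\Big\{a,\frac{2(k-a)}q\Big\},\qquad 
V=\begin{cases}d^\kappa\log d&\text{if }q=\infty,\text{ or if }q=2\text{ and }k\text{ is odd},\\ d^\kappa&\text{otherwise.}\end{cases}$$
*Then, up to factors that depend only on $k$ and $q$,*
$$\mathcal R_n(\mathcal F_q^k)\asymp\mathcal E_n(\mathcal F_q^k)\asymp\min\Big\{1,\sqrt{V/n}\Big\}.$$
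*In the second case we have, more precisely,*
$$c_q\min\Big\{1,\sqrt{(d/(2k))^\kappa/n}\Big\}\le\mathcal E_n(\mathcal F_q^k)\le2\mathcal R_n(\mathcal F_q^k)\le C_q\sqrt{d^\kappa/n}.$$

The exponent $\kappa$ equals $0$ at $q=\infty$ and $\lfloor k/2\rfloor$ at $q=2$. It is always within $1$ of $2k/(q+2)$, whereas interpolating linearly in $1/q$ would suggest about $k/q$.

| Degree | Exponent $\kappa$ as $q$ increases |
|---|---|
| 2 | $2/q$ on $[2,\infty]$ |
| 3 | $1$ on $[2,4]$, then $4/q$ |
| 4 | $4/q$ on $[2,4]$, $1$ on $[4,6]$, then $6/q$ |
| 5 | $2$ on $[2,3]$, $6/q$ on $[3,6]$, $1$ on $[6,8]$, then $8/q$ |

For example, take degree 10 and a fixed small excess risk. The same robustness guarantee costs on the order of $\log d$ samples with $K_\infty$, $d^3$ samples with $K_4$, and $d^5$ samples with $K_2$.

**Proof sketch of Theorem 2.** The full proof is in Appendices E and F. For the lower bound, the first $a$ layers can distinguish about $d^a$ Walsh characters. The remaining $k-a$ layers can read out a sign for each character, provided that a Euclidean space of the corresponding dimension embeds in their $\ell_q$ state space. Bourgain's theorem gives such an embedding in dimension about $d^{2(k-a)/q}$. The smaller of these two numbers is the number of labels stored.

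For the upper bound, we cut the network at one layer. Each unit there is a product of an input coordinate, a forward polynomial of degree $a$, and a backward polynomial of degree $b=k-1-a$. The forward polynomials lie in a space of dimension at most $d^a$. The backward polynomials have coefficients in an $\ell_{q'}$-ball, which has effective dimension $d^{2b/q}$. The main step shows that the complexity of the product is governed by the sum of these two dimensions. The best cut gives $\max\{a,2b/q\}=\kappa$.

## 3 Quantum query algorithms

With orthogonal $S_i$ and gates that select coordinates of $z\in\{\pm1\}^d$, the recursion (NCP) is a quantum algorithm making $k$ phase queries. This is the factorization behind the completely bounded forms of Arunachalam et al. (2019). Our argument for $q=2$ has the following counterpart.

**Theorem 3.** *Let $\mathcal Q_t$ be the class of acceptance probabilities of $t$-query quantum algorithms on $\{\pm1\}^d$, and let $N=\sum_{i\le t}\binom di$. For all $0\le t\le d$ and $n\ge1$,*
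$$\tfrac14\min\Big\{1,\sqrt{N/n}\Big\}\le\mathcal R_n(\mathcal Q_t)\le5\sqrt{N/n}.$$

**Corollary 1.** *All but a fraction $\exp(-2^d/100)$ of the Boolean functions of $d$ bits need more than $d/2-2\sqrt d$ quantum queries to be computed with error $1/3$.*

Both statements are proved in Appendix G. Since $d/2+O(\sqrt d)$ queries always suffice (van Dam, 1998), the typical query complexity is $d/2\pm O(\sqrt d)$.

## 4 Conclusion

Every hidden $\ell_q$-norm certifies the robustness of the NCP model, but only $q\in\{1,\infty\}$ gives a sample complexity that is logarithmic in the input dimension. This supports the choice made by Zhu et al., and Theorem 2 gives the cost of each alternative.

The results have three limitations. The bounds of Theorem 2 do not match in their dependence on $k$. The lower bounds use worst-case distributions and widths polynomial in $d$. Finally, we ran no experiments, so we make no claim about the models found by gradient descent on natural data.

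## A Appendix introduction

Appendix B discusses earlier work and Appendix C collects standard tools. Appendix D proves Theorem 1 and a structural lemma. The upper and lower bounds of Theorem 2 are in Appendices E and F. Appendix G treats quantum algorithms.

## B Related work

**Rademacher complexity.** The closest work is Zhu et al. (2022), which contains the upper bound for $q=\infty$. Their appendix also gives a spectral-norm bound. It is printed with the hypothesis $\|z\|_\infty\le1$, but its proof uses $\|z\|_2\le1$. Rescaled to the cube, it gives $\sqrt{d^k/n}$. Vardi et al. (2022) obtain width-free spectral bounds for polynomial activations, also with Euclidean inputs. Balle and Mohri (2016) constrain the operator norms of weighted automata, with bounds that grow with the number of states. We know of no earlier sharp bound for $\mathcal F_q^k$ with $1<q<\infty$.

**Quantum query algorithms.** Under the uniform distribution, bounded low-degree polynomials and completely bounded forms can be learned from $O(\log d)$ samples at fixed degree and accuracy (Eskenazis and Ivanisvili, 2022; Arunachalam et al., 2024). For arbitrary samples, the root-influence inequalities discussed by Escudero Gutiérrez et al. (2026) give $\mathcal R_n(\mathcal F_2^k)\lesssim\sqrt{d^{k-1}\log(d)/n}$ through Hölder's inequality. Theorem 2 shows that the correct exponent is $\lfloor k/2\rfloor$. The use of sums of squares for random Boolean functions is due to Ambainis et al. (2013). Aaronson (2004) considers $\ell_q$ analogues of quantum mechanics.

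**Techniques.** Theorem 1(b) is a change of density in the style of Maurey and of Johnson and Jones (1978). Diagonal rescaling of Lipschitz bounds is also used for ReLU networks (Kuang et al., 2026). Lemma 8 is an entropic form of Maurey's sampling argument.

Lemma 9 is related to the inequalities of Rudelson (1999) and Krahmer et al. (2014), which would lose logarithms here. Its decomposition by magnitude follows an idea used by Bourgain (1989) and by Haviv and Regev (2016). The log-determinant potential in Lemma 10 is familiar from online learning (Zimmert et al., 2022), and Reis and Rothvoss (2020) remove a similar logarithm in sparsification. The Fourier addressing in Appendix F is that of Bernstein and Vazirani (1997).

## C Background

### C.1 Notation

We identify a function on the sample with a vector $h\in\mathbb R^n$ and put $\|h\|_{L_p}=(\frac1n\sum_j|h(j)|^p)^{1/p}$. A set is *$\delta$-separated* if its distinct points are more than $\delta$ apart. The entrywise $\ell_p$-norm of a matrix $W$ is $|W|_p$. The face-splitting product $A\bullet W$ is the row-wise Kronecker product. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^n$.

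### C.2 Well-known lemmas

For the first two lemmas, see Boucheron et al. (2013).

**Lemma 1 (Gaussian maxima).** *If $F_1,\dots,F_J$ are $L$-Lipschitz for the Euclidean norm, then $\mathbb E\max_iF_i(g)\le\max_i\mathbb EF_i(g)+L\sqrt{2\log J}$.*

**Lemma 2 (Sudakov–Fernique).** *If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(X'_u-X'_v)^2$ for all $u,v$, then $\mathbb E\sup X_u\le\mathbb E\sup X'_u$.*

**Lemma 3 (Marcinkiewicz–Zygmund).** *For $1\le q\le\infty$, a matrix $S$ and Euclidean vectors $h_l$,*
$$\Big\|\Big(\big\|\textstyle\sum_lS_{rl}h_l\big\|_2\Big)_r\Big\|_q\le\|S\|_q\,\big\|(\|h_l\|_2)_l\big\|_q.$$

*Proof.* For $q<\infty$, apply $S$ to the scalars $\langle h_l,g\rangle$ and take $q$-th moments. For $q=\infty$, use the triangle inequality. ∎

**Lemma 4 (Optimal design).** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension $N\ge1$. There are $u_1,\dots,u_n\in\mathbb R^N$ and a probability vector $\nu$ such that, with $\rho_\theta(j)=\langle\theta,u_j\rangle$,*
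$$E=\{\rho_\theta:\theta\in\mathbb R^N\},\qquad\sum_j\nu_ju_ju_j^\top=I,\qquad\nu_j\ge\frac1{2n},\qquad\|u_j\|_2^2\le2N.$$

*Proof.* Let $v_j$ be the rows of a basis matrix of $E$. By Kiefer and Wolfowitz (1960), some probability vector $\nu^0$ satisfies $v_j^\top(\sum_l\nu^0_lv_lv_l^\top)^{-1}v_j\le N$ for all $j$. Let $\nu$ be the average of $\nu^0$ and the uniform vector, and put $u_j=(\sum_l\nu_lv_lv_l^\top)^{-1/2}v_j$. ∎

**Lemma 5 (Tropp, 2015, Theorem 4.1.1).** *Symmetric $J\times J$ matrices $H_j$ satisfy $\mathbb E\|\sum_j\sigma_jH_j\|_2\le(2\|\sum_jH_j^2\|_2\log(2J))^{1/2}$.*

**Lemma 6 (Bourgain, 1989).** *For $2\le q<\infty$ there is $\Lambda_q\ge1$ with the following property. Every orthonormal system of $J$ functions bounded by $1$ on a probability space has a subsystem $(\psi_j)$ of size at least $J^{2/q}$ with $\|\sum_j\alpha_j\psi_j\|_{L_q}\le\Lambda_q\|\alpha\|_2$ for all $\alpha$.*

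## D Details on the NCP model

By homogeneity, every $f\in\mathcal F_q^k$ has a *normalized* representation, in which each factor of $K_q$ is at most one.

### D.1 Proof of Theorem 1

Write
$$f(z)=c^\top\mathrm{diag}(A_kz)\,S_k\cdots S_2\,\mathrm{diag}(A_1z)\,s.\tag{1}$$
We have $\|\mathrm{diag}(A_iz)\|_q\le\|A_i\|_\infty\|z\|_\infty$, so $|f|\le K_q$. Changing $z$ in one factor at a time gives the Lipschitz bound. Transposing (1) gives $\mathcal F_q^k=\mathcal F_{q'}^k$.

For the inclusion, take $q>2$ and a normalized model. Put $\Omega=\{\omega\ge0:\|\omega\|_{(q/2)'}\le1\}$. Let $\omega\in\Omega$, $\|S\|_q\le1$ and $P\succeq0$. Viewing $P$ as a Gram matrix, Hölder's inequality and Lemma 3 give
$$\sum_r\omega^r(SPS^\top)_{rr}\le\|(P_{rr})_r\|_{q/2}=\max_{\tilde\omega\in\Omega}\sum_r\tilde\omega^rP_{rr}.$$
The minimax theorem on $\Omega\times\{P\succeq0:\operatorname{tr}P=1\}$ now yields $\tilde\omega\in\Omega$ with $S^\top\mathrm{diag}(\omega)S\preceq\mathrm{diag}(\tilde\omega)$.

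Start from $\omega_k=|c|^{2-q'}\in\Omega$ and apply this repeatedly. We obtain $\omega_i\in\Omega$ such that the matrices $\Delta_i=\mathrm{diag}(\omega_i)^{1/2}$ satisfy $S_i^\top\Delta_i^2S_i\preceq\Delta_{i-1}^2$. With $+$ denoting the pseudo-inverse, define
$$\tilde c=\mathrm{sign}(c)\circ|c|^{q'/2},\qquad\tilde S_i=\Delta_iS_i\Delta_{i-1}^+,\qquad\tilde s=\Delta_1s.$$
All of these have $2$-norm at most one. Moreover $c=\Delta_k\tilde c$ and $\Delta_iS_i=\tilde S_i\Delta_{i-1}$. Diagonal matrices commute, so the new parameters give the same function in (1). ∎

### D.2 Backward states

Define $\bar x_k=c$ and $\bar x_{i-1}=S_i^\top((A_iz)\circ\bar x_i)$. Then $f=\langle\bar x_i,x_i\rangle$ for every $i$. The states $x_i$ and $\bar x_i$ are homogeneous polynomials in $z$ of degrees $i$ and $k-i$.

**Lemma 7.** *Let $q\ge2$. In a normalized model:*

*(i) $\|x_i\|_q\le1$ and $\|\bar x_i\|_{q'}\le1$ at every input;*

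*(ii) $\bar x_i=W_iz^{\otimes(k-i)}$ for a matrix with $|W_i|_{q'}\le1$;*

*(iii) $\sum_r\|\bar x_i^r\|_{L_2}^{q'}\le1$ on every sample.*

*Proof.* Part (i) holds because each step is a contraction. Parts (ii) and (iii) hold for $i=k$, and we proceed downwards.

For (ii), take $W_{i-1}=S_i^\top(A_i\bullet W_i)$. The rows of $A_i$ have $\ell_{q'}$-norm at most one, so $|A_i\bullet W_i|_{q'}\le|W_i|_{q'}$. The matrix $S_i^\top$ contracts each column in $\ell_{q'}$.

For (iii), multiplication by $(A_iz)^r\in[-1,1]$ does not increase an $L_2$-norm, and Lemma 3 applies to $S_i^\top$ with exponent $q'$. ∎

## E Upper bounds of Theorem 2

The bound $\mathcal R_n\le1$ follows from Theorem 1(a). The case $q=\infty$ is Theorem 3 together with Lemma 2 of Zhu et al. (2022).

In Sections E.1–E.3 we assume $2<q<\infty$ and define $p\in(2,\infty)$ by $1/p+1/q=1/2$.

### E.1 An entropy estimate

**Lemma 8.** *Let $\xi_1,\dots,\xi_n\in[-1,1]^M$ and $B=M^{1/q}$. For $\|w\|_{q'}\le1$, put $\ell_w(j)=\langle w,\xi_j\rangle$. A set of such functions that is $\delta$-separated in $L_{2p}$ has at most $\exp(C_qB^2/\delta^2)$ elements.*

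*Proof.* Since $|\ell_w(j)|\le\|w\|_1\le B$, we may assume $\delta<2B$. Let $\mu$ be the uniform measure on pairs $(\epsilon,l)\in\{\pm1\}\times\{1,\dots,M\}$. Attach to each pair the function $\varphi(j)=\epsilon\xi_j^l$. Define a probability measure
$$\mu_w(\epsilon,l)=\frac{(\epsilon w^l)_+}B+\frac{1-\|w\|_1/B}{2M}.$$
Then $B\,\mathbb E_{\mu_w}\varphi=\ell_w$. The density of $\mu_w$ has $L_{q'}(\mu)$-norm at most $(2M)^{1/q}/B+1\le3$. By Jensen's inequality,
$$\mathrm{KL}(\mu_w\|\mu)\le\frac1{q'-1}\log\mathbb E_\mu\Big(\frac{d\mu_w}{d\mu}\Big)^{q'}\le q\log3.$$

Draw $J=\lceil128pB^2/\delta^2\rceil$ independent pairs from $\mu_w$. Symmetrization and Khintchine's inequality give
$$\mathbb E\Big\|\frac BJ\sum_{i=1}^J\varphi_i-\ell_w\Big\|_{L_{2p}}\le2B\sqrt{2p/J}\le\delta/4.$$
Let $\mathcal A_w$ be the event that this norm is at most $\delta/2$. Then $\mu_w^{\otimes J}(\mathcal A_w)\ge1/2$, and the data-processing inequality gives
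$$\tfrac12\log\big(1/\mu^{\otimes J}(\mathcal A_w)\big)\le Jq\log3+\log2.$$
The events $\mathcal A_w$ of a $\delta$-separated family are disjoint. The family therefore has at most $4\cdot3^{2Jq}$ members. Since $\delta<2B$, this is at most $\exp(C_qB^2/\delta^2)$. ∎

### E.2 A Gaussian product inequality

Given $u_1,\dots,u_n\in\mathbb R^N$, let $\rho_\theta(j)=\langle\theta,u_j\rangle$ and define
$$\Theta=\{\theta:\|\theta\|_2\le1,\ \|\rho_\theta\|_{L_q}\le1\},\qquad\|v\|_*=\max_{\theta\in\Theta}\langle\theta,v\rangle,\qquad Gh=\frac1{\sqrt n}\sum_jg_jh(j)u_j.$$
If $\|u_j\|_2^2\le U$ for all $j$, then
$$\mathbb E\|Gh\|_*^2\le\mathbb E\|Gh\|_2^2\le U\|h\|_{L_2}^2,\qquad\|Gh\|_*\le\|h\|_{L_p}\|g\|_2.\tag{2}$$
The last inequality follows from $\|h\circ\rho_\theta\|_{L_2}\le\|h\|_{L_p}\|\rho_\theta\|_{L_q}$. By Lemma 1, every finite $H\subset\mathbb R^n$ satisfies
$$\mathbb E\max_{h\in H}\|Gh\|_*\le\sqrt U\max_{h\in H}\|h\|_{L_2}+\sqrt{2\log|H|}\,\max_{h\in H}\|h\|_{L_p}.\tag{3}$$

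**Lemma 9.** *Suppose $\|u_j\|_2^2\le U$ for all $j$. Let $Y$ be a subset of the $L_2$ unit ball with $|Y|\le e^U$. Suppose that for every $\delta\ge1$, each subset of $Y$ that is $\delta$-separated in $L_{2p}$ has at most $e^{U/\delta^2}$ elements. Then*
$$\mathbb E\max_{h\in Y}\|Gh\|_*\le C_q\sqrt U.$$

*Proof.* Put $\eta=1/(2p)<1/4$. Maximal separated sets provide maps $\pi_i:Y\to Y$ for $i\ge0$, with $\pi_0$ the identity, such that
$$\|h-\pi_ih\|_{L_{2p}}\le2^i,\qquad\log|\pi_i(Y)|\le U4^{-i}.$$

*Step 1: independent noise for each magnitude.* For $t\ge0$, let $\phi_t$ be the odd, continuous, piecewise linear function with nodes $0,\pm1,\pm2,\pm4,\dots$ that equals $2^t$ at $2^t$ and vanishes at the other nonnegative nodes. Each $\phi_t$ is $2$-Lipschitz and bounded by $2^t$. At most two of these functions are nonzero at any point, and
$$\sum_t\phi_t(x)=x,\qquad\sum_t\phi_t(x)^2\le x^2.$$
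We apply them entrywise. Since $Y$ is finite, only finitely many $t$ matter.

For real $x,\rho,\tilde x,\tilde\rho$, the Cauchy–Schwarz inequality gives
$$(x\rho-\tilde x\tilde\rho)^2\le4\sum_t\big(\phi_t(x)\rho-\phi_t(\tilde x)\tilde\rho\big)^2.$$
Let $G_t$ be independent copies of $G$. Lemma 2, applied on $Y\times\Theta$, yields
$$\mathbb E\max_h\|Gh\|_*\le2\,\mathbb E\max_h\Big\|\sum_tG_t\phi_t(h)\Big\|_*.\tag{4}$$

For $h\in Y$, Chebyshev's inequality shows that $\phi_t(h)$ is supported on at most a fraction $4^{1-t}$ of the sample. Hölder's inequality then gives, for $h,\tilde h\in Y$,
$$\begin{aligned}\|\phi_t(h)-\phi_t(\tilde h)\|_{L_2}&\le6\cdot2^{-(1-2\eta)t}\,\|h-\tilde h\|_{L_{2p}},\\ \|\phi_t(h)-\phi_t(\tilde h)\|_{L_p}&\le6\cdot2^{-2\eta t}\,\|h-\tilde h\|_{L_{2p}}.\end{aligned}\tag{5}$$
Interpolating between $L_2$ and $L_\infty$ also gives
$$\|\phi_t(h)\|_{L_p}\le2^{(1-4\eta)t}.\tag{6}$$

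*Step 2: coarser nets for larger magnitudes.* Put $i_t=\lfloor(1-3\eta)t\rfloor$ and $h_t=\phi_t(\pi_{i_t}h)$. Then
$$\phi_t(h)-h_t=\sum_{0\le i<i_t}\big(\phi_t(\pi_ih)-\phi_t(\pi_{i+1}h)\big).$$
As $h$ varies, the $i$-th term takes at most $\exp(2U4^{-i})$ values, and $\|\pi_ih-\pi_{i+1}h\|_{L_{2p}}\le3\cdot2^i$. By (3) and (5),
$$\mathbb E\max_h\|G_t(\phi_t(h)-h_t)\|_*\le18\sqrt U\sum_{i<i_t}\big(2^{i-(1-2\eta)t}+2^{1-2\eta t}\big)\le18\sqrt U\big(2^{-\eta t}+2t\,2^{-2\eta t}\big).$$
The sum of these bounds over $t$ is at most $C_q\sqrt U$. It remains to bound $\mathbb E\max_h\|\sum_tG_th_t\|_*$.

By (5), $\|h_t-\phi_t(h)\|_{L_2}\le6\cdot2^{-\eta t}$. Since $\sum_t\|\phi_t(h)\|_{L_2}^2\le1$, we get
$$\sum_t\|h_t\|_{L_2}^2\le C_q\qquad\text{for all }h\in Y.\tag{7}$$

*Step 3: summing the magnitudes.* The triangle inequality would require a bound on $\sum_t\|h_t\|_{L_2}$, which (7) does not give. We smooth the norm so that only squares appear. Let
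$$\Phi(v)=\max_{\theta\in\Theta}\Big(\langle\theta,v\rangle-\frac{\sqrt U}2\|\theta\|_2^2\Big).$$
Then $\Phi(0)=0$, $\|v\|_*\le\Phi(v)+\sqrt U/2$, and $\Phi$ is $1$-Lipschitz for $\|\cdot\|_*$. As the conjugate of a $\sqrt U$-strongly convex function, $\Phi$ is differentiable and satisfies
$$\Phi(v+w)\le\Phi(v)+\langle\nabla\Phi(v),w\rangle+\frac{\|w\|_2^2}{2\sqrt U}.\tag{8}$$

Put $v_t=\sum_{l\ge t}G_lh_l$ and
$$D_t(h)=\Phi(v_{t+1}+G_th_t)-\Phi(v_{t+1})-\frac{\sqrt U}2\|h_t\|_{L_2}^2.$$
Condition on $(G_l)_{l>t}$. For fixed $h$, the variable $D_t(h)$ has nonpositive mean, by (8) and (2). By (2) and (6), it is a $2^{(1-4\eta)t}$-Lipschitz function of the Gaussian vector defining $G_t$. It depends on $h$ only through the sequence $(h_l)_{l\ge t}$. The logarithm of the number of such sequences is at most
$$\sum_{l\ge t}U4^{-i_l}\le14\,U\,4^{-(1-3\eta)t},$$
where we used $1-3\eta>1/4$. Lemma 1 therefore gives $\mathbb E\max_hD_t(h)\le\sqrt{28U}\,2^{-\eta t}$.

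Finally, telescoping gives
$$\|v_0\|_*\le\frac{\sqrt U}2+\sum_tD_t(h)+\frac{\sqrt U}2\sum_t\|h_t\|_{L_2}^2.$$
By (7), $\mathbb E\max_h\|v_0\|_*\le C_q\sqrt U$. Together with (4) and Step 2, this proves the lemma. ∎

### E.3 The case $2<q<\infty$

Let $a=\lfloor2k/(q+2)\rfloor$ and $b=k-1-a$. Since $a<k/2$ and $k\ge2$, we have $b\ge1$. In the definition of $\kappa$, the first term of the minimum is the smaller one at indices up to $a$, and the second is the smaller one from $a+1$ on. Hence $\kappa=\max\{a,2b/q\}$.

Fix a sample. Put $\xi_j=z_j^{\otimes b}$, $B=d^{b/q}$ and $\zeta_i(j)=z_j^i$. In the notation of Lemma 8, let
$$X=\{\ell_w:\|w\|_{q'}\le1,\ \|\ell_w\|_{L_2}\le1\}.$$
Let $E$ consist of the homogeneous polynomials of degree $a$, restricted to the sample. If $E=\{0\}$, every model vanishes on the sample. Otherwise apply Lemma 4, with $N=\dim E\le d^a$, and define $\Theta$ and $G$ as in Section E.2.

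*Step 1: reduction to one hidden unit.* Take a normalized model. On the sample, write the $r$-th coordinate of $S_{a+1}x_a$ (of $s$, if $a=0$) as $\rho_{\theta_r}$. Let $w_r$ be the $r$-th row of $W_{a+1}$. Then
$$f=\sum_r\sum_{i=1}^d(A_{a+1})_{ri}\;\zeta_i\circ\ell_{w_r}\circ\rho_{\theta_r}.$$
Put
$$\alpha_r=\max\{\|w_r\|_{q'},\|\ell_{w_r}\|_{L_2}\},\qquad\beta_r=\max\{\|\theta_r\|_2,\|\rho_{\theta_r}\|_{L_q}\},$$
so that $\ell_{w_r}\in\alpha_rX$ and $\theta_r\in\beta_r\Theta$. Lemma 7(ii) and (iii) give $\sum_r\alpha_r^{q'}\le2$.

By Lemma 7(i), $\sum_r|\rho_{\theta_r}(j)|^q\le1$ for every $j$. Jensen's inequality gives $\|\theta_r\|_2^q\le\sum_j\nu_j|\rho_{\theta_r}(j)|^q$. Averaging over $j$, once with the weights $\nu$ and once uniformly, shows that $\sum_r\beta_r^q\le2$. Thus $\sum_r\alpha_r\beta_r\le2$.

The rows of $A_{a+1}$ lie in the $\ell_1$-ball, and a Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one. Therefore
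$$\mathcal R_Z(\mathcal F_q^k)\le\sqrt{\frac{2\pi}n}\;\mathbb E\max_{i\le d}\,\sup_{\ell\in X}\|G(\zeta_i\circ\ell)\|_*.\tag{9}$$
Let $X_0$ be a maximal $1$-separated subset of $X$ in $L_{2p}$, and let $X_1=\{h\in X-X:\|h\|_{L_{2p}}\le1\}$. Then $X\subseteq X_0+X_1$, so we may bound the two parts separately.

*Step 2: the part $X_0$.* Let $Y=\{\zeta_i\circ\ell:i\le d,\ \ell\in X_0\}$. Since $b\ge1$, we have $\log d\le q\log B$. Lemma 8 then gives $\log|Y|\le C_qB^2$.

Multiplication by $\zeta_i$ is a contraction of $L_{2p}$. A $\delta$-separated subset of $Y$ thus has log-cardinality at most $\log d+C_qB^2/\delta^2$.

To absorb the first term, note that each $h\in Y$ has $\|h\|_{L_2}\le1$ and $\|h\|_\infty\le B$, hence $\|h\|_{L_{2p}}\le B^{1-1/p}$. A separated set with more than one point therefore forces $\delta\le2B^{1-1/p}$. In that case
$$\log d\le q\log B\le\tfrac{pq}2B^{2/p}\le2pq\,B^2/\delta^2.$$
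Lemma 9 now applies with $U=2N+C_qB^2$. The contribution of $X_0$ to the expectation in (9) is at most $C_q\sqrt{N+B^2}$.

*Step 3: the part $X_1$.* The set $\Theta$ is a symmetric convex body in $\mathbb R^N$. The usual volume argument gives $\Theta_0\subset\Theta$ with $|\Theta_0|\le5^N$ and $\|v\|_*\le2\max_{\theta\in\Theta_0}\langle\theta,v\rangle$ for all $v$.

For fixed $i$ and $\theta\in\Theta_0$, the function $g\mapsto\sup_{h\in X_1}\langle\theta,G(\zeta_i\circ h)\rangle$ is $1$-Lipschitz by (2). Its mean is at most
$$2\,\mathbb E\Big\|\frac1{\sqrt n}\sum_jg_jz_j^i\rho_\theta(j)\,\xi_j\Big\|_q\le2\sqrt q\,B,$$
because each of the $d^b$ coordinates is a centered Gaussian of variance at most one. By Lemma 1, the contribution of $X_1$ is at most
$$4\sqrt q\,B+2\sqrt{2\log d+2N\log5}\le C_q\sqrt{N+B^2}.$$

Since $N+B^2\le2d^\kappa$, inequality (9) gives $\mathcal R_Z(\mathcal F_q^k)\le C_q\sqrt{d^\kappa/n}$. ∎

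### E.4 The case $q=2$

For a subspace $E\subseteq\mathbb R^n$, let $\mathcal S(E)$ be the set of finite sums $\sum_r\rho_r\circ\rho_r$, with $\rho_r\in E$, whose entries are all at most one.

**Lemma 10.** *If $\dim E\le N$, then $\mathbb E\sup_{h\in\mathcal S(E)}\frac1n\sum_j\sigma_jh(j)\le5\sqrt{N/n}$.*

*Proof.* We may assume $N=\dim E\in[1,n]$ and apply Lemma 4. The members of $\mathcal S(E)$ have the form $h(j)=u_j^\top Hu_j\le1$ with $H\succeq0$. Any such $H$ satisfies $\operatorname{tr}H=\sum_j\nu_jh(j)\le1$.

Let $\mathcal K$ be the set of the corresponding matrices $Q=H+I/(2N)$. It is compact and convex, and on it
$$u_j^\top Qu_j\le2,\qquad0\le\log\det(2NQ)\le N\log3.$$
The last bound is the AM–GM inequality. With $\lambda=\sqrt{N/(8n)}$, define for $\tau\in\mathbb R^n$
$$F(\tau)=\max_{Q\in\mathcal K}\Big(\lambda\sum_j\tau_j\,u_j^\top Qu_j+\log\det(2NQ)\Big).$$

Let $Q_0$ attain this maximum. First-order optimality gives, for all $Q\in\mathcal K$,
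$$\lambda\sum_j\tau_j\,u_j^\top(Q-Q_0)u_j\le N-\operatorname{tr}(Q_0^{-1}Q).$$
Fix $j$ and put $v=Q_0^{1/2}u_j$, so that $\lambda\|v\|_2^2\le2\lambda<1$. Substituting $R=Q_0^{-1/2}QQ_0^{-1/2}$ yields
$$F(\tau\pm e_j)-F(\tau)\le\sup_{R\succ0}\Big(N-\operatorname{tr}\big((I\mp\lambda vv^\top)R\big)+\log\det R\Big)=-\log\big(1\mp\lambda\|v\|_2^2\big).$$
The average over the two signs is at most $-\frac12\log(1-4\lambda^2)\le4\lambda^2$.

Revealing the signs one at a time gives
$$\mathbb EF(\sigma)\le F(0)+4\lambda^2n\le N(\log3+\tfrac12).$$
On the other hand,
$$F(\sigma)\ge\lambda\sup_{h\in\mathcal S(E)}\sum_j\sigma_jh(j)+\frac\lambda{2N}\sum_j\sigma_j\|u_j\|_2^2,$$
and the last term has mean zero. Divide by $\lambda n$ and use $\sqrt8\,(\log3+\frac12)<5$. ∎

Now let $t=\lfloor k/2\rfloor=\kappa$. Let $E$ consist of the homogeneous polynomials of degree $t$ restricted to the sample, so that $N=\dim E\le d^t$. As before, we may assume $N\ge1$.

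*Even degree.* If $k=2t$, then
$$f=\langle\bar x_t,x_t\rangle=\Big\|\frac{\bar x_t+x_t}2\Big\|_2^2-\Big\|\frac{\bar x_t-x_t}2\Big\|_2^2.$$
Both terms lie in $\mathcal S(E)$ by Lemma 7(i). Lemma 10 gives $\mathcal R_Z(\mathcal F_2^k)\le10\sqrt{d^t/n}$.

*Odd degree.* If $k=2t+1$, use Lemma 4 to write the coordinates of $S_{t+1}x_t$ and $\bar x_{t+1}$ as $\rho_{\theta_r}$ and $\rho_{\bar\theta_r}$. Averaging Lemma 7(i) with the weights $\nu$ gives $\sum_r\|\theta_r\|_2^2\le1$ and $\sum_r\|\bar\theta_r\|_2^2\le1$. Hence
$$\sum_j\sigma_jf(z_j)=\sum_{r,i}(A_{t+1})_{ri}\,\bar\theta_r^\top\Big(\sum_j\sigma_jz_j^iu_ju_j^\top\Big)\theta_r\le\Big\|\sum_j\sigma_jH_j\Big\|_2,$$
where $H_j=\mathrm{diag}(z_j)\otimes u_ju_j^\top$. Lemma 4 implies $\sum_jH_j^2\preceq4Nn\,I$. Lemma 5 then gives
$$\mathcal R_Z(\mathcal F_2^k)\le\sqrt{8d^t\log(2d^{t+1})/n}.$$
This completes the upper bounds on $\mathcal R_n$. ∎

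## F Lower bounds of Theorem 2

### F.1 From cubes to excess risk

We say that $\mathcal F$ *contains an $(N,\gamma)$-cube* if there are inputs $z_1,\dots,z_N$ such that, for each $\tau\in\{\pm1\}^N$, some $f\in\mathcal F$ has $f(z_j)=\gamma\tau_j$ for all $j$. The next lemma is the standard Assouad argument.

**Lemma 11.** *If a class $\mathcal F$ of $[-1,1]$-valued functions contains an $(N,\gamma)$-cube, then*
$$\frac{\gamma^2}8\min\Big\{1,\sqrt{N/n}\Big\}\le\mathcal E_n(\mathcal F)\le2\mathcal R_n(\mathcal F).$$

*Proof.* Here $|h(z)-y|=1-yh(z)$. The upper bound follows from empirical risk minimization and symmetrization.

For the lower bound, put $\beta=\frac\gamma4\min\{1,\sqrt{N/n}\}$ and draw $\tau$ uniformly. Let $z$ be uniform on the $N$ inputs, with $\mathbb E[y\mid z_j]=\beta\tau_j$. The excess risk of $\hat h$ is at least
$$\beta\Big(\gamma-\frac1N\sum_j\tau_j\hat h(z_j)\Big).$$
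Flipping $\tau_j$ changes the law of the sample by a KL divergence of $\frac nN\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2n/N$. Pinsker's inequality gives $\mathbb E\,\tau_j\hat h(z_j)\le2\beta\sqrt{n/N}\le\gamma/2$. The expected excess risk is therefore at least $\beta\gamma/2$. ∎

### F.2 The constructions

Let $D$ be the largest power of two with $kD\le d$. Then $D\ge2$ and $D>d/(2k)$. Let $\Gamma$ be the group $\{\pm1\}^{\log_2D}$ with the uniform measure. View the first $kD$ input coordinates as $k$ functions $z^{[1]},\dots,z^{[k]}$ on $\Gamma$.

**The case $2\le q<\infty$.** Let $a$ attain the maximum defining $\kappa$. Since $\kappa>0$, we have $1\le a\le k-1$. We claim that for every contraction $T:L_q(\Gamma^a)\to L_q(\Gamma^{k-a})$, the function
$$f(z)=\big\langle z^{[a+1]}\otimes\dots\otimes z^{[k]},\ T(z^{[1]}\otimes\dots\otimes z^{[a]})\big\rangle_{L_2(\Gamma^{k-a})}\tag{10}$$
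belongs to $\mathcal F_q^k$. The model is as follows.

- Layer $i$ is indexed by $(\omega_1,\dots,\omega_i)\in\Gamma^i$ if $i\le a$, and by $(\omega_i,\dots,\omega_k)\in\Gamma^{k-i+1}$ if $i>a$.
- The gate of layer $i$ is $z^{[i]}(\omega_i)$. Each row of $A_i$ is thus a standard basis vector.
- The vector $s$ is the constant $1$. For $2\le i\le a$, the map $S_i$ adds the dummy variable $\omega_i$.
- We take $S_{a+1}=T$. For $i>a+1$, the map $S_i$ averages over $\omega_{i-1}$. The output averages over $\omega_k$.

All these maps are contractions for the normalized $L_q$-norms. Rescaling each layer by a scalar converts those norms into $\ell_q$-norms, which proves the claim.

By Lemma 6, for some $N\ge D^\kappa$ there are distinct characters $\chi_1,\dots,\chi_N$ of $\Gamma^a$ and distinct characters $\psi_1,\dots,\psi_N$ of $\Gamma^{k-a}$ such that the $\psi_j$ satisfy the inequality of that lemma. For $\tau\in\{\pm1\}^N$, put
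$$Th=\Lambda_q^{-1}\sum_j\tau_j\langle h,\chi_j\rangle\psi_j.$$
Lemma 6 and Bessel's inequality give $\|Th\|_{L_q}\le\|h\|_{L_2}\le\|h\|_{L_q}$.

Every character of a power of $\Gamma$ is a tensor product of $\pm1$-valued characters of $\Gamma$. Let $z_j$ be an input whose $k$ blocks are the factors of $\chi_j$ followed by those of $\psi_j$. Then (10) gives $f(z_j)=\tau_j/\Lambda_q$. So $\mathcal F_q^k$ contains an $(N,1/\Lambda_q)$-cube.

**The case $q=2$, $k=2t+1$.** Build the first $t$ and the last $t$ layers as above. Index the middle layer by the characters $\chi$ of $\Gamma^t$. Let $S_{t+1}:L_2(\Gamma^t)\to\ell_2$ be the Fourier transform, and let $S_{t+2}$ be its inverse. Give unit $\chi$ the gate $z^{[t+1]}(\omega_\chi)$, where the elements $\omega_\chi\in\Gamma$ are arbitrary.

For each $\chi$ and each $1\le l\le\log_2D$, take the input whose first $t$ blocks and last $t$ blocks are both the factors of $\chi$, and whose middle block is the coordinate function $\omega\mapsto\omega^l$. Only unit $\chi$ of the middle layer is nonzero, and the output is $\omega_\chi^l$. These signs can be chosen freely, so $\mathcal F_2^k$ contains a $(D^t\log_2D,\,1)$-cube.

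**The case $q=\infty$.** Take the width-one models $f(z)=\prod_iz^{[i]}(\omega_i)$. On the input whose $i$-th block is $\omega\mapsto\omega^l$ and whose other blocks are constantly $1$, the output is $\omega_i^l$. This gives a $(k\log_2D,\,1)$-cube.

Lemma 11, applied to these cubes, together with Appendix E, proves Theorem 2. ∎

## G Results on quantum query algorithms

### G.1 Proof of Theorem 3

After $t$ queries, each amplitude is a complex multilinear polynomial of degree at most $t$ (Beals et al., 2001, Lemma 4.1). Separating real and imaginary parts, an acceptance probability is a sum of squares from a real space of dimension $N$. It is also at most one, so Lemma 10 gives the upper bound.

For the lower bound, the unit vector
$$\psi_z=N^{-1/2}\Big(\prod_{i\in I}z^i\Big)_{|I|\le t}$$
can be prepared with $t$ queries (van Dam, 1998). Draw $z_1,\dots,z_n$ independently and uniformly, and let $H=\sum_j\sigma_j\psi_{z_j}\psi_{z_j}^\top$. The algorithm that prepares $\psi_z$ and accepts on the positive eigenspace of $H$ has $\sum_j\sigma_jf(z_j)=\operatorname{tr}H_+$. By symmetry, $\mathbb E\operatorname{tr}H_+=\frac12\mathbb E\operatorname{tr}|H|$.

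For $j\ne l$, we have $\mathbb E\langle\psi_{z_j},\psi_{z_l}\rangle^4\le\mathbb E\langle\psi_{z_j},\psi_{z_l}\rangle^2=1/N$. Expanding the powers of $H$ and pairing the signs gives
$$\mathbb E\operatorname{tr}H^2=n,\qquad\mathbb E\operatorname{tr}H^4\le n+3n^2/N.$$
Hölder's inequality now yields
$$\mathbb E\operatorname{tr}|H|\ge\frac{(\mathbb E\operatorname{tr}H^2)^{3/2}}{(\mathbb E\operatorname{tr}H^4)^{1/2}}\ge\frac n{\sqrt{1+3n/N}}\ge\frac n2\min\Big\{1,\sqrt{N/n}\Big\}.$$
Hence $\mathbb E_Z\mathcal R_Z(\mathcal Q_t)\ge\frac14\min\{1,\sqrt{N/n}\}$. ∎

### G.2 Proof of Corollary 1

Let $t=\lfloor d/2-2\sqrt d\rfloor$, which we may assume is nonnegative. Hoeffding's inequality gives $N\le e^{-8}2^d$. For a uniformly random $\sigma:\{\pm1\}^d\to\{\pm1\}$, put
$$\Psi(\sigma)=\sup_{f\in\mathcal Q_t}2^{-d}\sum_z\sigma(z)\big(f(z)-\tfrac12\big).$$
Theorem 3, with the whole cube as the sample, gives $\mathbb E\Psi\le5e^{-4}<0.092$. If $\sigma$ can be computed with $t$ queries and error $1/3$, then $\Psi(\sigma)\ge1/6$.

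Changing one value of $\sigma$ changes $\Psi$ by at most $2^{-d}$. McDiarmid's inequality therefore gives
$$\mathbb P(\Psi\ge1/6)\le\exp(-2\cdot0.074^2\cdot2^d)\le\exp(-2^d/100).\qquad∎$$
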